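# Faster, but Not to the Same Network: What Polyak's Momentum Learns in a Wide ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak's momentum provably accelerates the training of a wide one-hidden-layer ReLU network. We ask whether it arrives at the same network as gradient descent. Let $m$ be the width, and let the momentum be tuned to a condition number $\kappa$. For fixed input directions, we show that $m\gtrsim\kappa$ neurons give the accelerated rate and keep the tangent kernel within $O(m^{-1/2})$ of its initial value. Nevertheless, the two learned functions differ by order $\sqrt{\kappa/m}$, and the two weight matrices by order $(\kappa^2/m)^{1/4}$. The upper bounds hold with high probability. Matching lower bounds hold with constant probability on every data set without parallel inputs. The gap is caused by about $\sqrt m$ neurons that flip an activation and then coast on their stored momentum. For orthogonal inputs the gap is unbounded as $\kappa/m\to\infty$, while the kernel stays frozen and the training error decays at the accelerated rate. Accumulating residuals instead of gradients keeps the acceleration and removes $\kappa$ from both gaps.

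## 1 Introduction

Polyak's momentum (Polyak, 1964) is a standard way to shorten the training of a neural network. Wang, Lin and Abernethy (2021) justified it for the network

$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\langle w^r,x\rangle),\qquad \sigma(u)=\max\{u,0\}.\tag{1}$$

They showed that for large $m$ it improves the rate $1-\Theta(1/\kappa)$ of gradient descent to $1-\Theta(1/\sqrt\kappa)$, where $\kappa$ is the condition number of a Gram matrix.

However, such a network fits its data in many ways, and a rate does not say which fit is selected. The experiment of Wang et al. records more flipped activations with momentum than without it, 0.76% against 0.55%. Their analysis treats the flipped neurons as an error term. In this paper we follow those neurons and determine how much they change the trained network.

On linear least squares, momentum and gradient descent have the same limit (Gunasekar et al., 2018). Wide networks have an almost constant tangent kernel (Jacot et al., 2018; Du et al., 2019). Lee et al. (2019) show that gradient descent stays within $O(m^{-1/2})$ of the linearized model, and they derive linearized dynamics for momentum. Bu et al. (2021) prove a rate for the heavy-ball differential equation on (1). Away from this regime, momentum is known to affect the solution in a classification model (Jelassi and Li, 2022) and in diagonal linear networks (Papazov et al., 2024). Arnekvist et al. (2020) observed that it can carry a single ReLU into its dead region, which is the simplest instance of the mechanism studied here. We know of no earlier sharp comparison of the two limits for (1).

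We compare gradient descent (GD) with two methods. Let $J_t$ be the Jacobian of the training predictions and $\mathrm{res}_t$ their residual vector.

> **Algorithm 1 (Polyak's momentum, HB).** $\ W_{t+1}=W_t-\eta\sum_{s\le t}\beta^{t-s}J_s^\top\,\mathrm{res}_s$.
>
> **Algorithm 2 (Residual momentum, RM).** $\ W_{t+1}=W_t-\eta\,J_t^\top\sum_{s\le t}\beta^{t-s}\,\mathrm{res}_s$.

Both reduce to GD when $\beta=0$, and they coincide on linear models. The idea of keeping the history in output space is not ours; see, for example, Li et al. (2026).

One might expect that a frozen kernel forces every such method to perform kernel regression. This is false. A neuron that never flips receives oscillating gradients, which largely cancel in its momentum. A flip interrupts the cancellation, and the neuron can then travel a distance $\sqrt{\kappa/m}$. About $\sqrt m$ neurons do so. They are too few to change the kernel, but each has output weight $1/\sqrt m$, so together they change the function by $\sqrt{\kappa/m}$.

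Our contributions are as follows.

- We prove acceleration at width $m\gtrsim\kappa$, together with matching upper and lower bounds (Theorems 4 and 5):
$$\|f^{\rm HB}-f^{\rm GD}\|_\infty\asymp\sqrt{\kappa/m},\qquad \|W^{\rm HB}-W^{\rm GD}\|_F\asymp(\kappa^2/m)^{1/4}.$$
- We identify an exact effect: momentum can erase the cusp that the kernel predictor has at a training input (Theorem 6).
- For orthogonal inputs, we show that the gap is unbounded although the kernel is frozen (Theorem 7).
- We show that Algorithm 2 has the same accelerated rate, with gaps that do not grow with $\kappa$ (Theorem 8).

The main tool is a bound on the accumulated effect of arbitrarily many flips (Theorem 2).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, and set $\epsilon=m^{-1/2}$. For functions, $\|\cdot\|_\infty$ and $\|\cdot\|_{L^1}$ are taken on the unit sphere with its uniform probability measure.

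The loss is $\frac12\sum_{j=1}^n(f_W(x_j)-y_j)^2$. The initial weights $w_0^r\sim N(0,I_d)$ and the uniform signs $a_r$ are independent. Only the first layer is trained, and $\sigma'(0)=1$. We write $f_t=f_{W_t}$. All methods use the same initialization and step size, and superscripts denote their limits.

The tangent kernel at time $t$ is
$$k_t(x,x')=\frac{\langle x,x'\rangle}{m}\,\#\{r:\langle w_t^r,x\rangle\ge0,\ \langle w_t^r,x'\rangle\ge0\}.$$
Its initial expectation is $k(x,x')=\langle x,x'\rangle(\pi-\angle(x,x'))/(2\pi)$. Let $\bar H=(k(x_i,x_j))_{ij}$.

### 2.1 Prior result

**Theorem 1** (Wang et al., 2021, Theorem 9). *Suppose $\|x_j\|\le1$ and $\lambda=\lambda_{\min}(\bar H)>0$. Put $\hat\kappa=(4\lambda_{\max}(\bar H)/\lambda+1)/3$. If $m=\Omega(\lambda^{-4}n^4\hat\kappa^2\log^3(n/\delta))$, then with probability $1-\delta$ suitably tuned HB reduces the residual by a factor $O(\sqrt{\hat\kappa})(1-1/(4\sqrt{\hat\kappa}))^t$ in $t$ steps.*

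We quote this theorem only for comparison.

### 2.2 Settings and Assumptions

Let $d\ge2$. Write $x_j=s_jz_j$ with $\|z_j\|=1$ and $0<s_j\le1$. We assume that no two of the *directions* $z_j$ are parallel, and that $|y_j|\le Bs_j$. The matrix $K=(k(z_i,z_j))_{ij}$ is then positive definite (Du et al., 2019, Theorem 3.1).

The parameters satisfy $\kappa\ge2$ and
$$\eta\lambda_{\min}(\bar H)\ge\frac1\kappa,\qquad 1-\frac1\kappa\le\eta\lambda_{\max}(\bar H)\le1,\qquad \beta=\rho^2,\quad\rho=1-\frac1{2\sqrt\kappa}.\tag{2}$$
This covers the tuning in the proof of Theorem 1, with $\kappa=\hat\kappa$. It also covers $\eta=1/\lambda_{\max}(\bar H)$ with $\kappa$ any upper bound on the condition number. Thus $\kappa\asymp(1-\beta)^{-2}$ can be large because the lengths $s_j$ differ, or because the momentum is set high. Put $\theta=1-1/(4\sqrt\kappa)$.

**Constants.** The constants $C$, $M$ and those in $O(\cdot)$ depend only on the directions, and hence on $n$ and $d$. The constant $\bar C$ may also depend on $B$ and on a failure probability $\delta$. None of them depends on $m$, $\kappa$ or the lengths $s_j$.

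Define the normalized residual $\xi_t[j]=f_t(z_j)-y_j/s_j$ and the kernel predictor
$$f^{\rm ker}=f_0-\sum_jc_*[j]\,k(\cdot,z_j),\qquad c_*=K^{-1}\xi_0.$$

Finally, let $\omega$ be the largest difference between the empirical frequency of the $w_0^r$ and the Gaussian probability, over all intersections of two closed affine half-spaces. For a class of VC dimension $V$, the expected largest difference is at most an absolute constant times $\sqrt{V/m}$ (Vershynin, 2018, Theorem 8.3.23). Hence $\mathbb E\,\omega\le C\epsilon$.

## 3 Modular Analysis

Let $\Lambda=\eta\,\mathrm{diag}(s_j^2)$. For each method define
$$p_0=c_0=0,\qquad p_{t+1}=\beta p_t+\Lambda\xi_t,\qquad c_{t+1}=c_t+p_{t+1},\tag{3}$$
with $\beta=0$ for GD. Put $g_0=c_*$ and $g_t=K^{-1}(\xi_t-\xi_{t-1})+p_t$ for $t\ge1$. In the kernel model, $g_t$ would vanish for $t\ge1$.

Define polynomials by $q_{-1}=q_0=1$ and $q_{t+1}(\lambda)=(1+\beta-\lambda)q_t(\lambda)-\beta q_{t-1}(\lambda)$. Let $Q_t=q_t(\Lambda K)$. The following lemma is proved in Appendix A.

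**Lemma 1.** *For each method,*
$$K^{-1}\xi_t=\sum_{s\le t}Q_{t-s}g_s,\qquad c_t=\sum_{s<t}(I-Q_{t-s})g_s,\qquad p_t=\sum_{s<t}(Q_{t-1-s}-Q_{t-s})g_s.$$
*For HB and RM, $\|Q_t\|\le C\rho^t$, and $|q_t(\lambda)|\le1$ when $1-1/\kappa\le\lambda\le1$. For GD, $\sum_t\|Q_{t-1}-Q_t\|\le C$.*

The *pattern* of neuron $r$ is $D_t^r[j]=\mathbf 1\{\langle w_t^r,z_j\rangle\ge0\}$, and a *flip* is a change in one of its entries. Set
$$L_t^rc=\sum_jD_t^r[j]\,c[j]\,z_j,\qquad w^r(c)=w_0^r-\epsilon a_rL_0^rc.$$
Then $\eta$ times the gradient for this neuron is $\epsilon a_rL_t^r\Lambda\xi_t$. We omit $r$ when it is fixed.

### 3.1 Realization: Gradient descent and residual momentum

By (3), both methods satisfy
$$w_{t+1}-w_t=-\epsilon aL_tp_{t+1}.\tag{4}$$

### 3.2 Realization: Polyak's momentum

Substituting $\Lambda\xi_t=p_{t+1}-\beta p_t$ into Algorithm 1 gives
$$w_{t+1}-w_t=-\epsilon a(L_tp_{t+1}+u_t),\qquad u_0=0,\quad u_t=\beta\big(u_{t-1}+(L_{t-1}-L_t)p_t\big).\tag{5}$$
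The vector $u_t$ is the velocity left over from past flips. Under all three methods, $w_t=w(c_t)$ up to and including the time of the first flip.

### 3.3 A key theorem for bounding repeated flips

A neuron can flip at every step, so the triangle inequality in (5) loses a factor $\sqrt\kappa$. The next theorem removes this loss. It uses the fact that a neuron crossing a hyperplane quickly cannot return to it. The statement is in the spirit of Sinai's (1978) bound for billiards in a polyhedral angle.

**Theorem 2.** *Let $Y_0,\dots,Y_T\in\mathbb R^d$ and $F_1,\dots,F_T\subseteq[n]$ satisfy the following.*

1. *$Y_t-Y_{t-1}=\sum_{j\in F_t}b_{t,j}z_j$ with $|b_{t,j}|\le1$.*
2. *If $j\in F_s\cap F_t$ and $s<t$, then the numbers $\langle z_j,Y_\tau\rangle$, $s-1\le\tau\le t-1$, are neither all above $n$ nor all below $-n$.*

*Then $\|Y_T-Y_0\|\le C$, regardless of $T$.*

**Corollary 1.** *Let $P>0$. Every neuron satisfies the following.*

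- *Under HB, if $\|p_s\|\le P\theta^s$ for $s\le T+1$, then $\|w_{T+1}-w_T\|\le C\epsilon P\theta^T$.*
- *Under RM, if $\|c_s\|\le P$ for $s\le T$, then $\|w_T-w_0\|\le C\epsilon P$.*

The proofs are in Appendix B.

### 3.4 Meta theorem

Fix a positive number $b\ge\|c_*\|$ and put $\nu=\omega+b\epsilon$. Let $\Gamma=\sqrt\kappa$ for HB, and $\Gamma=1$ for GD and RM.

**Theorem 3.** *There are constants $M\ge n$ and $C$ with the following property. Suppose $C\nu\sqrt\kappa\le1$; for GD, $C\nu\le1$ suffices. Let*
$$\mathcal B=\{r:\ \min_j|\langle w_0^r,z_j\rangle|\le Mb\epsilon\}.$$

*(a) The weights converge, $\xi_t\to0$, $\|c_t\|_1\le Mb$ and $|\mathcal B|\le C\nu m$. Neurons outside $\mathcal B$ never flip.*

*(b) For HB and RM, $\|\xi_t\|\le Cb\theta^t$ and $\sum_{t\ge1}\|g_t\|\le Cb\nu\sqrt\kappa$.*

*(c) Every neuron has $\|w_t^r-w_0^r\|\le Cb\epsilon\Gamma$. Moreover, $|k_t-k_0|\le C\nu$ on all pairs of unit vectors.*

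*(d) Uniformly for $\|x\|\le2$,*
$$f_\infty(x)-f^{\rm ker}(x)=\sum_j(c_*-c_\infty)[j]\,k(x,z_j)+\epsilon\sum_{r\in\mathcal B}a_r\big[\sigma(\langle w_\infty^r,x\rangle)-\sigma(\langle w_0^r,x\rangle)\big]+O(b\nu).\tag{6}$$

*(e) $\|c_\infty-c_*\|+\|f_\infty-f^{\rm ker}\|_\infty\le Cb\nu\Gamma$, and $\|W_\infty-W(c_*)\|_F\le Cb\sqrt\nu\,\Gamma$.*

*Proof.* We combine the neuron count of Du et al. (2019) with an induction like that of Wang et al. (2021). A slab of width $O(b\epsilon)$ contains at most $C\nu m$ initial neurons. This bounds $|\mathcal B|$.

Suppose that $\|c_s\|_1\le Mb$ for $s\le t+1$. By (4) and (5), neurons outside $\mathcal B$ follow $w^r(c_s)$ without flipping through time $t+1$. They contribute $-K'p_{t+1}$ to $\xi_{t+1}-\xi_t$, where
$$K'_{ij}=\frac1m\sum_{r\notin\mathcal B}D_0^r[i]D_0^r[j]\langle z_i,z_j\rangle=K_{ij}+O(\nu).$$
Since $\sigma$ is 1-Lipschitz, it follows that
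$$\|g_{t+1}\|\le C\nu\Big(\|p_{t+1}\|+\epsilon^{-1}\max_r\|w_{t+1}^r-w_t^r\|\Big).\tag{7}$$

For HB and RM, assume inductively that $\|g_s\|\le b\theta^s/\sqrt\kappa$ for $1\le s\le t$. We have
$$\sum_{s\ge1}\theta^s\le4\sqrt\kappa,\qquad\sum_{s\le t}\rho^{t-s}\theta^s\le4\sqrt\kappa\,\theta^t.$$
Lemma 1 therefore gives $\|\xi_t\|\le Cb\theta^t$. For a suitable $M$, it also gives $\|c_s\|_1\le Mb$ and $\|p_s\|\le Cb\theta^s$ for $s\le t+1$. Now (7), with Corollary 1 for HB and (4) for RM, yields $\|g_{t+1}\|\le C\nu b\theta^{t+1}$. The hypothesis on $\nu$ closes the induction. This proves (a) and (b) for these methods. Corollary 1 gives the displacement bound in (c).

For GD, assume inductively that $\sum_{s=1}^t\|g_s\|\le b$. Lemma 1 gives $\sum_{s\le t+1}\|p_s\|_1\le Mb$. Then (4) and (7) give $\sum_{s=1}^{t+1}\|g_s\|\le C\nu b\le b$. Hence each neuron has path length at most $Cb\epsilon$, and $\Lambda\xi_t=p_{t+1}\to0$.

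Now fix $x\neq0$. A neuron outside $\mathcal B$ can change its activation at $x$ only if $|\langle w_0^r,x\rangle|\le Mb\epsilon\|x\|$. There are at most $C\nu m$ such neurons, which proves the kernel bound. Each of them contributes $O(b\epsilon^2)$ to $f_\infty(x)-f_0(x)$. Every other neuron outside $\mathcal B$ contributes exactly $-\epsilon^2\mathbf 1\{\langle w_0^r,x\rangle\ge0\}\langle x,L_0^rc_\infty\rangle$. Summing gives (6).

By (c), the sum over $\mathcal B$ in (6) is $O(b\nu\Gamma)$. The left side vanishes at each $z_j$, so $\|K(c_*-c_\infty)\|\le Cb\nu\Gamma$. This gives the first bound in (e). In $\|W_\infty-W(c_*)\|_F^2$, the neurons outside $\mathcal B$ contribute at most $n\|c_\infty-c_*\|^2$, and those inside contribute at most $Cb^2\nu\Gamma^2$. ∎

## 4 Main results

### 4.1 Acceleration with a frozen kernel

**Theorem 4.** *If $m\ge\bar C\kappa$, then with probability at least $1-\delta$, HB satisfies, for all $t$,*
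$$\|\xi_t\|\le C\Big(1-\frac1{4\sqrt\kappa}\Big)^t\|\xi_0\|,\qquad\sup_{\|x\|=\|x'\|=1}|k_t-k_0|(x,x')\le\frac{\bar C}{\sqrt m}.$$
*On the same event, $\|f^{\rm GD}-f^{\rm ker}\|_\infty\le\bar C/\sqrt m$, $\ \|W^{\rm GD}-W_0\|_F\le\bar C$, and*
$$\|f^{\rm HB}-f^{\rm GD}\|_\infty\le\bar C\sqrt{\kappa/m},\qquad\|W^{\rm HB}-W^{\rm GD}\|_F\le\bar C(\kappa^2/m)^{1/4}.$$

For fixed directions, Theorem 1 asks for a width of order at least $\hat\kappa^6$, and Theorem 4 lowers this to $\hat\kappa$. We claim no improvement in $n$, since our constants grow at least exponentially with it. The proof is in Appendix C.

### 4.2 Matching lower bounds

**Theorem 5.** *If $\bar C\le\kappa\le m/\bar C$, then with probability at least $1/\bar C$, both methods converge and*
$$\|f^{\rm HB}-f^{\rm GD}\|_\infty\ge\frac{\sqrt{\kappa/m}}{\bar C},\qquad\|W^{\rm HB}-W^{\rm GD}\|_F\ge\frac{(\kappa^2/m)^{1/4}}{\bar C}.$$
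*If the directions are linearly independent, the first bound also holds in $L^1$. The probability improves to $1-\delta$ in two cases:*

*(a) for all these bounds, under suitable labels, with $B$ depending only on the directions and $\delta$;*

*(b) for the weight bound, under arbitrary labels, if the directions are linearly independent.*

So, within this range, the functions agree in probability exactly when $m\gg\kappa$, and the weights agree exactly when $m\gg\kappa^2$. Between the two thresholds, HB learns the kernel predictor, but its distance from the initialization can diverge. That distance drives the generalization bound of Arora et al. (2019) for GD. The proof is in Appendix D.

### 4.3 Momentum erases a cusp

Let $v$ be a real eigenvector of $\Lambda K$ for its largest eigenvalue $\lambda_1=\eta\lambda_{\max}(\bar H)$. Scale it so that $v[i]=\|v\|_\infty=1$ for some index $i$. For a unit vector $e\perp z_i$ and $\phi>0$, define
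$$\Delta f=f(z_i+\phi e)+f(z_i-\phi e)-2f(z_i).$$
Let $\gamma_0>0$ be a small constant depending on the directions. Take $h,A\ge1$ and $0<\gamma\le\gamma_0$ such that
$$\sqrt\kappa\ge A/\gamma^2,\qquad\varrho:=h\sqrt{\kappa/m}\le\gamma/A.\tag{8}$$
Consider the event
$$\mathcal E=\{\|c_*-hv\|\le\gamma h,\ \ \omega\le A\epsilon\},$$
on which the top mode dominates the initial residual.

**Theorem 6.** *Let $\phi=\gamma\varrho$. On $\mathcal E$, outside an event of probability $Cm^{-1/4}/\gamma$,*
$$\frac{\Delta(f^{\rm GD}-f_0)}{h\phi}=\frac1\pi+O(\gamma),\qquad\frac{\Delta(f^{\rm HB}-f_0)}{h\phi}=O(\gamma).$$

The term $1/\pi$ is the cusp of $k(\cdot,z_i)$ at $z_i$. It is built from neurons whose kinks lie near $z_i$. Momentum expels those that flip, and their removal cancels the cusp to leading order. The proof is in Appendix D.

### 4.4 An unbounded gap for orthogonal inputs

**Theorem 7.** *Suppose the directions are orthonormal, $m\ge\bar C$ and $\kappa\ge\bar C$. With probability at least $1-\delta$, HB converges with $\|\xi_t\|\le2\rho^t\|\xi_0\|$ and satisfies the kernel bound of Theorem 4, while*
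$$\|f^{\rm HB}-f^{\rm GD}\|_\infty\ge\sqrt{\kappa/m}\,/\bar C.$$

No relation between $m$ and $\kappa$ is required. If $m\to\infty$ and $\kappa/m\to\infty$, the kernel drift tends to zero and the gap tends to infinity. The proof is in Appendix E.

### 4.5 Acceleration without the gap

**Theorem 8.** *If $m\ge\bar C\kappa$, then with probability at least $1-\delta$, RM has the rate of Theorem 4, and*
$$\|f^{\rm RM}-f^{\rm GD}\|_\infty\le\bar Cm^{-1/2},\qquad\|W^{\rm RM}-W^{\rm GD}\|_F\le\bar Cm^{-1/4}.$$

Thus the factor $\sqrt\kappa$ in Theorem 5 is due to storing old Jacobians, and an accelerated method need not pay it. The proof is in Appendix C.

## 5 Conclusion

Polyak's momentum can change what a ReLU network learns while leaving its tangent kernel frozen. The critical width is $\kappa$ for the function and $\kappa^2$ for the weights.

Three limits of the analysis remain. The input directions are held fixed. For non-orthogonal inputs we need $m\gtrsim\kappa$. For arbitrary inputs and labels, the lower bound on the function is proved only with a small constant probability, and it uses the step size in (2).

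## A Proof of Lemma 1

By definition, $K^{-1}\xi_t=\sum_{s\le t}g_s-c_t$. With $c_{-1}=0$, recursion (3) becomes
$$c_{t+1}=c_t+\beta(c_t-c_{t-1})+\Lambda K\Big(\sum_{s\le t}g_s-c_t\Big).$$
The response to a single $g_s$ is $(I-Q_{t-s})g_s$ for $t\ge s$. Superposition gives the three identities.

Conjugating $\Lambda K$ by $K^{1/2}$ gives a symmetric matrix with the spectrum of $\eta\bar H$. So it suffices to bound $q_t$ on $[1/\kappa,1]$. For GD, $q_t=(1-\lambda)^t$, which has total variation 1 at each of the $n$ eigenvalues.

For momentum, put $E_t=q_t^2-(1+\beta-\lambda)q_tq_{t-1}+\beta q_{t-1}^2$. The recursion gives $E_{t+1}=\beta E_t$, and $E_0=\lambda$. Minimizing over $q_{t-1}$ gives
$$\lambda\beta^t\ge q_t^2\,\frac{(\lambda-(1-\rho)^2)((1+\rho)^2-\lambda)}{4\beta}\ge q_t^2\,\frac{(3\lambda/4)(3\beta)}{4\beta}.$$
Hence $|q_t|\le\frac43\rho^t$.

Finally, suppose $\lambda\ge1-1/\kappa$. Then $\lambda\ge\beta$, since $\kappa\ge2$. The identities
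$$q_{t+1}=\beta(q_t-q_{t-1})+(1-\lambda)q_t,\qquad q_{t+1}-q_t=-(\lambda-\beta)q_t-\beta q_{t-1}$$
show that the bound $\max\{|q_t|,|q_{t-1}|,|q_t-q_{t-1}|\}\le1$ is preserved. ∎

## B Proof of Theorem 2

Choose $\chi>0$ such that $\max_{j\in I}|\langle z_j,u\rangle|\ge\chi\|u\|$ for every nonempty $I\subseteq[n]$ and every $u\in\mathrm{span}\{z_j:j\in I\}$.

We show by induction on $l$ that $\|Y_t-Y_s\|\le C_l$ whenever $I=F_{s+1}\cup\dots\cup F_t$ has at most $l$ elements. Take $C_0=0$. Given $C_{l-1}$, put $G=2C_{l-1}+l$.

On any subinterval in which some $j\in I$ occurs at most once, $Y$ moves by at most $G$. To see this, split at that occurrence and apply the induction hypothesis on both sides.

Call $\tau\in[s,t]$ *fast* if $|\langle z_j,Y_\tau\rangle|>n+G$ for some $j\in I$. Such a $j$ occurs at most once in $(\tau,t]$. Indeed, suppose its first two occurrences were $t_1<t_2$. Then $Y$ would stay within $G$ of $Y_\tau$ on $[\tau,t_2-1]$, contradicting condition 2. Thus $\|Y_t-Y_\tau\|\le G$ for every fast $\tau$.

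If neither $\tau$ nor $\tau'$ is fast, then $\|Y_\tau-Y_{\tau'}\|\le2(n+G)/\chi$, because the difference lies in $\mathrm{span}\{z_j:j\in I\}$. Splitting at the first fast time, if there is one, shows that $C_l=2(n+G)/\chi+l+G$ works. ∎

### B.1 Proof of Corollary 1

Let $F_t=\{j:D_t[j]\ne D_{t-1}[j]\}$.

For HB, take $Y_t=\beta^{T-t}u_t/(P\theta^T)$. Condition 1 follows from (5) and $\beta\le\theta$. If $|\langle z_j,Y_\tau\rangle|>n$, then
$$|\langle z_j,u_\tau\rangle|>nP\theta^\tau\ge|\langle z_j,L_\tau p_{\tau+1}\rangle|.$$
So a failure of condition 2 would make $\langle z_j,w_\tau\rangle$ monotone on $[s-1,t]$, which excludes flips at both $s$ and $t$. Theorem 2 gives $\|u_T\|\le CP\theta^T$, and (5) gives the claim.

For RM, take $Y_t=(w_t+\epsilon aL_tc_t)/(\epsilon P)$. By (4), $w_t=\epsilon PY_{t-1}-\epsilon aL_{t-1}c_t$. Hence $Y_t-Y_{t-1}=a(L_t-L_{t-1})c_t/P$, which is condition 1. Both $\langle z_j,w_{s-1}\rangle$ and $\langle z_j,w_s\rangle$ lie within $n\epsilon P$ of $\epsilon P\langle z_j,Y_{s-1}\rangle$. So $j\in F_s$ forces $|\langle z_j,Y_{s-1}\rangle|\le n$, which gives condition 2. Theorem 2 gives the claim. ∎

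## C Proof of Theorems 4 and 8

We have $\mathbb E\,\omega\le C\epsilon$ and $\mathbb E f_0(z_j)^2=1/2$. By Markov's inequality, $\omega\le\bar C\epsilon$ and $\|c_*\|\le\bar C$ with probability $1-\delta$. If $c_*=0$, nothing moves. Otherwise apply Theorem 3 to each method with $b=\|c_*\|\le C\|\xi_0\|$, so that $\nu\le\bar C\epsilon$. The claims follow from parts (b), (c) and (e), the triangle inequality, and $\|W(c_*)-W_0\|_F\le\sqrt n\,b$. ∎

## D Proof of Theorems 5 and 6

We need three supporting lemmas. The first solves a frictionless model of a neuron near the hyperplane $z_i^\perp$. The second compares actual neurons with the model, and the third sums over neurons.

Let $(\zeta_t)_{t\ge0}$ be the 6-periodic sequence $1,0,-1,-1,0,1,\dots$, with $\zeta_{-1}=1$. This is $q_t$ at $\beta=\lambda=1$. For $a=\pm1$ and $|\alpha|\le n-1$, consider
$$\bar Z_{-1}=\bar Z_0=Z,\qquad\bar Z_{t+1}-2\bar Z_t+\bar Z_{t-1}=-a\zeta_t\big(\alpha+\mathbf 1\{\bar Z_t\ge0\}\big).\tag{9}$$
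Put $\mathcal L=a\alpha\{0,1,2\}+\mathbb Z$, and assume $Z\notin\mathcal L$. Call $Z$ *touched* if $Z$ and $Z-2a(\alpha+\mathbf 1\{Z>0\})$ have opposite signs. This implies $|Z|\le2n$.

**Lemma 2.** *We have $\bar Z_t\in Z-\mathcal L$ for all $t$. If $Z$ is touched, there is a nonzero integer $\mu=\mu(a,\alpha,Z)$, with $|\mu|\le C$, such that for $t\ge C$:*

- *$\bar Z_t$ has the sign of $\mu$;*
- *$\bar Z_t+a(\alpha+\mathbf 1\{\mu>0\})(1-\zeta_t)$ changes by exactly $\mu$ per step.*

*Set $\mu=0$ for untouched $Z$. Then*
$$\sum_{a=\pm1}a\int\mathbf 1\{\mu\ne0\}\,dZ=2,\qquad\Sigma(\alpha):=\sum_{a=\pm1}a\int|\mu|\,dZ\ge0,\qquad\Sigma(0)=2.\tag{10}$$

*Proof.* Put $U_t=\bar Z_t-a\alpha\zeta_t$. The second difference of $\zeta$ is $-\zeta$. So $U$ starts at rest, and its velocity changes in only two ways:

- by a *down kick* of $-1$, when $a\zeta_t=1$ and $U_t\ge-\alpha$;
- by an *up kick* of $+1$, when $a\zeta_t=-1$ and $U_t\ge\alpha$.

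Thus $U_t\in U_0+\mathbb Z$. This proves the first claim and shows that $\bar Z_t\ne0$. Consequently (9) is invariant under $(\bar Z,\alpha)\mapsto(-\bar Z,-1-\alpha)$. Up to this reflection, the touched cases are
$$\text{(I)}\ \ a=1,\ \ 0<Z<2\alpha+2,\qquad\qquad\text{(II)}\ \ a=-1,\ \ -2\alpha<Z<0.$$

In case (I) there is a down kick at time 0, and $U_2=Z-\alpha-2<\alpha$. In case (II), $U_0=U_1=U_2\in(-\alpha,\alpha)$, and there is a down kick at time 2. In both cases no up kick ever occurs, since $U$ is nonincreasing and is already below $\alpha$ at the first opportunity. Within $C$ steps, $U$ falls below $-|\alpha|$. From then on $\bar Z_t<0$, and $U$ has a constant negative integer velocity $\mu$. Reflection gives the remaining cases.

The touched set has length $2(\alpha+1)_++2(-\alpha)_+$ for $a=1$, and length $2(-\alpha-1)_++2\alpha_+$ for $a=-1$. The difference is 2.

It remains to study $\Sigma$. For $-1<\alpha<0$, only $a=1$ contributes. By reflection we may therefore assume $\alpha\ge0$. Then $|\mu|$ counts the down kicks, which continue as long as the distance fallen is at most $U_0+\alpha$.

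In case (I), $U_0+\alpha$ ranges over $(0,2\alpha+2)$. The possible kick times are $0,5,6,11,12,\dots$, and the distances fallen are $0,5,7,22,26,\dots$. These are the numbers $6l^2+l$ and $6l^2+11l+5$ for $l\ge0$.

In case (II), $U_0+\alpha$ ranges over $(0,2\alpha)$. The possible kick times are $2,3,8,9,\dots$, and the distances fallen are $0,1,11,14,\dots$. These are the numbers $6l^2+5l$ and $6l^2+7l+1$.

With $F(u)=(2\alpha-u)_+$, we obtain
$$\Sigma(\alpha)=\sum_{l\ge0}\big[F(6l^2+l-2)+F(6l^2+11l+3)-F(6l^2+5l)-F(6l^2+7l+1)\big].$$
In each bracket, the first two arguments enclose the last two and have the same sum. Since $F$ is convex, each bracket is nonnegative. At $\alpha=0$, only $F(-2)=2$ survives. ∎

**More notation.** Assume (8), and take $b=2\sqrt n\,h$ in Theorem 3. On $\mathcal E$ we have $\nu\le CAh\epsilon$, so
$$\nu\sqrt\kappa\le CA\varrho\le C\gamma,\qquad\nu+h\epsilon\le C\gamma^2\varrho.\tag{11}$$
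Theorem 3 thus applies when $\gamma_0$ is small. Put $M'=2\sqrt nM$, so that $\mathcal B$ has threshold $M'h\epsilon$. Choose $R=C\varrho\le1$ to bound both this threshold and all displacements.

For a neuron under HB, let $w^\perp$ be the projection of $w_0$ onto $z_i^\perp$. Define
$$Z_t=\frac{\langle w_t,z_i\rangle}{h\epsilon},\qquad\alpha=\sum_{j\ne i}\langle z_i,z_j\rangle\,v[j]\,\mathbf 1\{\langle w^\perp,z_j\rangle\ge0\},\qquad\mu=\mu(a,\alpha,Z_0).$$
The variable $Z_0$ is independent of $(a,w^\perp)$. Call the neuron *borderline* if $|Z_0|\le M'$ and $\mathrm{dist}(Z_0,\mathcal L)\le C'\gamma$, where $C'$ is a large constant fixed in the next proof.

**Lemma 3.** *On $\mathcal E$, suppose a neuron is not borderline, has $|Z_0|\le M'$, and has $|\langle w_0,z_j\rangle|>2R$ for all $j\ne i$. Then*
$$\langle w_\infty,z_i\rangle=\mu\varrho\,(1+O(\gamma))+O(h\epsilon).$$

*Proof.* The pattern entries $j\ne i$ never flip, and they equal the indicators in the definition of $\alpha$. Write $q_t=q_t(\lambda_1)$. Lemma 1, Theorem 3(b) and (11) give, for all $t$,
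$$c_t/h=(1-q_t)v+O(\gamma),\qquad\Lambda\xi_t/h=\lambda_1q_tv+O(\gamma).\tag{12}$$
For $D\in\{0,1\}$, put
$$P_t^D=\frac ah\Big(Dc_t[i]+\sum_{j\ne i}D_0[j]\langle z_i,z_j\rangle c_t[j]\Big)=a(\alpha+D)(1-q_t)+O(\gamma).$$
Then $|P_t^D|\le M'$. By (3) and the HB update, $X_t=Z_t+P_t^D$ satisfies
$$X_{t+1}-X_t=\beta(X_t-X_{t-1})\quad\text{whenever }\mathbf 1\{Z_t\ge0\}=D.\tag{13}$$

Suppose $\mu=0$, and take $D=\mathbf 1\{Z_0>0\}$. The numbers $Z_0$ and $Z_0-2a(\alpha+D)$ have the same sign, and both exceed $C'\gamma$ in absolute value. By Lemma 1, $0\le1-q_t\le2$. So for large $C'$, $Z_0-P_t^D$ never changes sign. By (13) it equals $Z_t$, and $|Z_\infty|\le2M'$.

Suppose $\mu\ne0$, and take $D=\mathbf 1\{\mu>0\}$. By Lemma 2, there is $T\le C$ at which $\bar Z_t+a(\alpha+D)(1-\zeta_t)$ has the sign of $\mu$, absolute value at least $M'+2$, and last increment $\mu$.

For $t\le T$ we have $q_t=\zeta_t+O(\gamma)$, because $\beta$ and $\lambda_1$ are $1-O(\gamma)$. By (12), $Z_t$ obeys (9) with errors $O(\gamma)$ up to time $T$. Hence $Z_t-\bar Z_t=O(\gamma)$ as long as their earlier signs agree, with a constant independent of $C'$. Since $|\bar Z_t|>C'\gamma$, a large $C'$ makes the signs agree through time $T$.

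It follows that $X_T$ has the sign of $\mu$, that $|X_T|>M'$, and that $X_T-X_{T-1}=\mu+O(\gamma)$. By (13) and induction, $|X_t|$ keeps increasing and no further flip occurs. Therefore
$$Z_\infty=\frac\beta{1-\beta}\,(\mu+O(\gamma))+O(1)=\mu\sqrt\kappa\,(1+O(\gamma))+O(1).\qquad∎$$

**Lemma 4.** *Let $\gamma\varrho\le\phi\le\gamma/A$ and $\phi_*=\min\{\phi,\varrho\}$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le Cm^{-1/4}$ such that, on $\mathcal E$,*
$$\Big|\Delta(f^{\rm HB}-f^{\rm GD})+\frac h{2\sqrt{2\pi}}\,\mathbb E_{w^\perp}\sum_{a=\pm1}a\int\min\big\{\phi|\langle w^\perp,e\rangle|,\ \varrho|\mu(a,\alpha,Z)|\big\}\,dZ\Big|\le(C\gamma+\Xi)\,h\phi_*.$$

*Proof.* The formula for $k$ gives
$$\Delta k(\cdot,z_i)=-\frac{\arctan\phi}\pi,\qquad\Delta k(\cdot,z_j)=O(\phi^2)\quad(j\ne i).\tag{14}$$
Also, $\Delta\sigma(\langle w,\cdot\rangle)=\psi(w):=(\phi|\langle w,e\rangle|-|\langle w,z_i\rangle|)_+$. By (6), Theorem 3(e) and (11),
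$$\Delta(f^{\rm HB}-f^{\rm GD})=\epsilon\sum_{r\in\mathcal B}a_r[\psi(w_\infty^r)-\psi(w_0^r)]+O(hA\varrho\phi+h\nu).$$
The last term is $O(\gamma h\phi_*)$.

For each neuron, put
$$N=1+|\langle w_0,e\rangle|,\qquad\Psi=\min\{\phi|\langle w_0,e\rangle|,\varrho|\mu|\}.$$
Both $\Psi$ and $|\psi(w_\infty)-\psi(w_0)|$ are at most $CN\phi_*$, and $\Psi=0$ outside $\mathcal B$. Call a neuron *exceptional* if it is borderline, or if for some $j\ne j'$,
$$|\langle w_0,z_j\rangle|\le M'h\epsilon\quad\text{and}\quad|\langle w_0,z_{j'}\rangle|\le2R+\phi N.$$
We claim that
$$\mathbb E[N;\ \text{exceptional}]\le C\gamma h\epsilon.\tag{15}$$

For borderline neurons, this follows from the independence of $Z_0$, whose density is at most $h\epsilon$. For the second condition, let $G_1,G_2$ be the two inner products. Their joint density is bounded. Write $\langle w_0,e\rangle=t_1G_1+t_2G_2+G_3$, where $t_1,t_2=O(1)$ and $G_3$ is an independent centered Gaussian of variance at most 1. For small $\gamma_0$, the condition implies $|G_2|\le C\gamma(1+|G_3|)$ and $N\le C(1+|G_3|)$. Integrating proves (15).

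Every non-exceptional neuron in $\mathcal B$ satisfies
$$\psi(w_\infty)-\psi(w_0)=-\Psi+O(\gamma N\phi_*).$$
Indeed, if $|Z_0|>M'$, then $|\langle w_0,z_i\rangle|>2R+\phi N$, and $\psi(w_\infty)=\psi(w_0)=\Psi=0$. Otherwise, insert Lemma 3 into
$$\psi(w)=\phi|\langle w,e\rangle|-\min\{\phi|\langle w,e\rangle|,|\langle w,z_i\rangle|\}.$$
The resulting error is $O(\gamma\Psi+\phi R+h\epsilon)=O(\gamma N\phi_*)$.

It remains to replace three sums by their means:
$$\frac\epsilon h\sum_{r\in\mathcal B}N_r,\qquad\frac\epsilon h\sum_{r\text{ exceptional}}N_r,\qquad\frac\epsilon{h\phi_*}\sum_ra_r\Psi_r.$$
Each is a sum of independent terms and has variance at most $Ch^{-2}\,\mathbb E[N^2;\mathcal B]\le C\epsilon$. Let $\Xi$ be a constant times the sum of their absolute deviations. The first mean is $O(1)$, and the second is $O(\gamma)$ by (15). The third gives the stated integral, because $Z_0$ has density $h\epsilon(1+O(\gamma))/\sqrt{2\pi}$ on $[-2n,2n]$. ∎

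### D.1 Proof of Theorem 6

Put $G=\langle w^\perp,e\rangle$, a standard Gaussian. Since $\mu$ is an integer and $\phi=\gamma\varrho$,
$$\min\{\phi|G|,\varrho|\mu|\}=\big(\phi|G|+O(\gamma\phi G^2)\big)\mathbf 1\{\mu\ne0\}.$$
Apply Lemma 4 with (10) and $\mathbb E|G|=\sqrt{2/\pi}$. When $\Xi\le\gamma$, this gives
$$\Delta(f^{\rm HB}-f^{\rm GD})=-h\phi\,(1/\pi+O(\gamma)).\tag{16}$$
On the other hand, (14), (11) and Theorem 3(e) give $\Delta(f^{\rm GD}-f_0)=h\phi\,(1/\pi+O(\gamma))$. Add the two identities, and bound $\Pr(\Xi>\gamma)$ by Markov's inequality. ∎

### D.2 Proof of Theorem 5

Fix a small $\gamma$ depending only on the directions. We first prove the bounds on $\mathcal E$, for fixed $h$ and $A$, outside events whose probability tends to zero as $m\to\infty$.

*Supremum norm.* This follows from (16), since $|\Delta f|\le6\|f\|_\infty$ for positively homogeneous $f$.

*Weights.* By (10) and (15), a neuron is non-exceptional and has $\mu\ne0$ with probability at least $h\epsilon(1/\sqrt{2\pi}-C\gamma)$. By Chebyshev's inequality, there are at least $h\sqrt m/4$ such neurons with probability $1-O(\epsilon)$. Each moves at least $\varrho/2$ under HB, by Lemma 3, and $O(h\epsilon)$ under GD. Hence $\|W^{\rm HB}-W^{\rm GD}\|_F^2\ge\kappa/(C\sqrt m)$.

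*$L^1$ norm.* Suppose the directions are linearly independent. With probability at least $1/C$, we have $\langle w^\perp,z_j\rangle<0$ for all $j\ne i$, and then $\alpha=0$. By (10), $\mathbb E\,\Sigma(\alpha)\ge2/C$.

Take $\phi\in[\gamma/(2A),\gamma/A]$ and $\varrho\le\gamma^2/(2A)$. The minimum in Lemma 4 equals $\varrho|\mu|$ unless $|G|\le C\gamma$. Hence
$$\Delta(f^{\rm HB}-f^{\rm GD})\le-h\varrho\Big(\frac{\mathbb E\,\Sigma(\alpha)}{2\sqrt{2\pi}}-C\gamma-\Xi\Big).$$
Average over uniform $\phi$ and $e$. The average of $\Xi$ still has expectation $O(m^{-1/4})$. The two networks agree at $z_i$, and the direction of $z_i\pm\phi e$ has a density on the sphere bounded in terms of $d,\gamma,A$. This gives the $L^1$ bound.

*Probability of $\mathcal E$.* Put $\mathbf f=(f_0(z_j))_j$ and $\hat y=(y_j/s_j)_j$. The functions $w\mapsto\sigma(\langle w,z_j\rangle)$ have distinct kinks, so they are linearly independent. Thus $\mathbf f$ converges in law to a nondegenerate Gaussian.

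Take $h=1$. The first condition in $\mathcal E$ holds when $\mathbf f$ lies within $\gamma\lambda_{\min}(K)$ of $\hat y+Kv$. These centers form a bounded set, so each such ball contains a member of one fixed finite family of balls. Its probability is therefore at least some $3\pi_0>0$ for all large $m$. Choose $A$ with $\Pr(\omega>A\epsilon)\le\pi_0$. Then choose $\bar C$ so that the conditions on $\kappa$ and $\varrho$ hold and the discarded events have total probability at most $\pi_0$. This proves the main statement.

*Case (a).* Take $\hat y=-hKv$, so that $c_*-hv=K^{-1}\mathbf f$. For $h$ and $A$ large in terms of $\delta$, we have $\Pr(\mathcal E)\ge1-\delta/2$.

*Case (b).* Let $x_j$ be a longest input. Since $\frac12\mathrm{tr}\,\Lambda=\eta\,\mathrm{tr}\,\bar H\ge\frac12$, we have $\Lambda_{jj}\ge1/n$. By the central limit theorem, there is $u>0$, depending on $n$ and $\delta$, such that $|p_1[j]|\ge2u$ with probability $1-\delta/3$ for large $m$. Consider the neurons with
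$$a=\mathrm{sign}\,p_1[j],\qquad0\le\langle w_0,z_j\rangle\le u\epsilon,\qquad\langle w_0,z_{j'}\rangle\le-1\quad(j'\ne j).$$
Apply linear independence and Chebyshev's inequality to each sign separately. With probability $1-\delta/3$, there are at least $\sqrt m/\bar C$ such neurons.

By Theorem 3(c), with probability $1-\delta/3$ all displacements are below 1, so these neurons never activate on another input. They deactivate on $x_j$ at the first step and receive no further gradient. Their final displacement is $\epsilon|p_1[j]|/(1-\beta)\ge2u\sqrt{\kappa/m}$. Under GD it is at most a constant times $\epsilon$. Summing the squared differences proves the claim. ∎

## E Proof of Theorem 7

Here $K=I/2$ and $2/\kappa\le\Lambda_{jj}\le2$. We work on the event that $\|\xi_0\|$ and $\omega/\epsilon$ are bounded as in Appendix C. Put $\nu=\omega+\epsilon\|\xi_0\|$. The preactivations for different inputs evolve separately, so we fix $j$ and drop it from $\xi$, $c$, $p$ and $\Lambda$.

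Put $G_t=\langle w_t,z_j\rangle$. If $G_0<0$, it never moves. Otherwise $G_t=G_0-\epsilon ac_t$ until the first time $\tau$ at which it is negative. After that it receives no gradient and keeps decreasing, so
$$|G_\infty|=\epsilon|p_\tau|\,(\sqrt\kappa+O(1)).\tag{17}$$
It follows that $\xi_{t+1}=\xi_t-K_tp_{t+1}$, where $K_t$ lies between the active fractions at times $t+1$ and $t$. In particular, $K_t$ is nonincreasing.

**Convergence.** Define
$$E_u(\xi,p)=\xi^2+\Big(u-\frac{1-\beta}\Lambda\Big)\xi p+\frac{\beta u}\Lambda p^2.$$
Direct substitution gives $E_{K_t}(\xi_{t+1},p_{t+1})=\beta E_{K_t}(\xi_t,p_t)$. In the variables $(\xi,p/\sqrt\Lambda)$, the cross coefficient of $E_{1/2}$ has absolute value at most $1/\sqrt2$. Hence, for $\beta\ge1/2$ and $u$ near $1/2$, the form is uniformly positive definite in these variables, and
$$|\partial_uE_u|\le CE_u,\qquad E_{1/2}\ge\Big(1-\frac1{4\beta}\Big)\xi^2.$$

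Assume inductively that $|c_s|\le5|\xi_0|$ and $|\xi_s|\le1.2\rho^s|\xi_0|$ for $s\le t$. By (3), $|c_{t+1}|\le18|\xi_0|$. So only $O(\nu m)$ neurons have flipped by time $t+1$, and $K_s=1/2+O(\nu)$ for $s\le t$. Since $K_s$ is monotone,
$$E_{1/2}(\xi_{t+1},p_{t+1})\le e^{C\nu}\beta^{t+1}\xi_0^2.$$
As $2/\sqrt3<1.2$, this gives $|\xi_{t+1}|\le1.2\rho^{t+1}|\xi_0|$ for large $m$ and $\kappa$. Summation by parts in $\xi_{t+1}-\xi_0=-\sum_{s\le t}K_sp_{s+1}$ gives
$$c_{t+1}=2(\xi_0-\xi_{t+1})+O(\nu|\xi_0|),\tag{18}$$
which closes the induction. The energy bound also makes $p_t$ decay geometrically, so the weights converge. The kernel bound follows as in Theorem 3(c).

**The gap.** Let $x_j$ be a longest input, so that $\Lambda=2-O(1/\kappa)$. By symmetry assume $\xi_0>0$, and put $h=2\xi_0$. By the central limit theorem, with probability $1-\delta/3$, $h$ lies between two positive constants. Below, $o(1)$ refers to $m,\kappa\to\infty$.

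We have $p_1=h+o(1)$ and $p_2=h+o(1)$. By (18), $-0.2h-o(1)\le c_t\le2.2h+o(1)$, so $|p_t|\le2.4h+o(1)$. Thus:

- neurons with $a=1$ and $0\le G_0<(2h-o(1))\epsilon$ flip in the first two steps, with $|p_\tau|=h+o(1)$;
- neurons with $a=-1$ can flip only if $0\le G_0\le(0.2h+o(1))\epsilon$.

With probability tending to one, the number of neurons of a given sign with $0\le G_0\le u\epsilon$ is $(u/(2\sqrt{2\pi})+o(1))\sqrt m$, uniformly for bounded $u$. This follows from Chebyshev's inequality on a grid and monotonicity in $u$. By (17),
$$f^{\rm HB}(-z_j)-f_0(-z_j)=\epsilon\sum_{r\text{ flips on }x_j}a_r|G_\infty^r|\ge\big(2-0.48-o(1)\big)\frac{h^2}{2\sqrt{2\pi}}\sqrt{\frac\kappa m}.$$

Finally, $k(-z_j,z_{j'})=0$ for every $j'$, so $f^{\rm ker}(-z_j)=f_0(-z_j)$. Theorem 3 for GD needs only $C\nu\le1$, and it bounds $|f^{\rm GD}(-z_j)-f_0(-z_j)|$ by a constant times $\epsilon$. For large $\kappa$, this completes the proof. ∎
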